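# Dimension limits for random correlation matrices with fixed moments generated via partial correlation vines

Claude

*Autonomous unpublished manuscript*

**MSC:** primary 62H20; secondary 62E15

**Keywords:** Beta mixture; Moment matching; Phase transition; Plane rotation; Regular vine

## Abstract

Independent partial correlations on a vine generate a random correlation matrix. We study how large the dimension $d$ can be if all correlations, before any permutation of the variables, must have mean $\mu$ and standard deviation $\sigma>0$. For the C-vine with one distribution per tree and $0<\mu<1$, the answer depends on the support. On $(-1,1)$, Beta mixtures work in every dimension if $\sigma\le\mu^{1/4}(1-\mu)/\sqrt3$, and this interval of $\sigma$ cannot be extended by more than a constant factor. On $(0,1)$, there is a phase transition at $\mu_c=(3+8\sqrt2)/17$. For fixed $\mu<\mu_c$, the largest dimension over all distributions is asymptotic to $K(\mu)/\sigma^2$ as $\sigma\to0$, with $K$ explicit. For $\mu>\mu_c$ and small $\sigma$, the dimension is unbounded. We also obtain moment recursions for every regular vine. On each of them, mean zero is attainable exactly when $(d-1)\sigma^2<1$, and a positive mean bounds $d$ in terms of $\mu$, $\sigma$ and the largest degree of the first tree.

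## 1. Introduction

Write $\mathcal R_d$ for the set of positive definite correlation matrices of order $d$. The partial correlations on a regular vine give a bijection from $(-1,1)^{d(d-1)/2}$ to $\mathcal R_d$ [1,2]. Drawing them independently from suitable symmetric Beta distributions yields the LKJ distribution [3,4], in which all correlations have mean zero and a common variance. Other generators are compared in [5], and recent work on LKJ samplers is in [6].

Joe and Kurowicka [7] extended the vine method to non-zero means. They use the C-vine, with one distribution $F_\ell$ for all partial correlations $\rho_{\ell j;1\ldots\ell-1}$ in tree $\ell$, in two settings.

Case 1: each $F_\ell$ is a distribution on $(-1,1)$.

Case 2: each $F_\ell$ is a distribution on $(0,1)$, so that all correlations are positive.

They derive recursions for the first two moments and regard the analogous equations for other vines as intractable. They then study numerically, with Beta distributions, how many trees can be added while both moments stay fixed. The six examples in their Tables 5 and 7 end at dimensions between 3 and 39.

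In this article we ask how much can be gained by changing the distributions or the vine. We say that a vine with independent partial correlations *matches* $(\mu,\sigma)$ if every correlation has mean $\mu$ and standard deviation $\sigma>0$. As in Sections 5.2 and 5.4 of [7], this is required before any random permutation. The matrix can then be used with an explicit product density, instead of an average of $d!$ such densities.

Let $d^*(\mu,\sigma)$ and $d^*_+(\mu,\sigma)$ be the suprema of the dimensions in which the C-vine with one distribution per tree can match $(\mu,\sigma)$, in Cases 1 and 2 respectively. The value is 1 if no distribution has the required moments. The main results are the following.

1. In Case 1, the limits seen in [7] come from the Beta family. Beta mixtures give $d^*=\infty$ on an explicit region, and for all six targets in those tables. For $0<\mu<1$, the infimum of the $\sigma$ with $d^*<\infty$ has the order $\mu^{1/4}(1-\mu)$.
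2. In Case 2, there is a limit that no choice of distributions removes. We find $d^*_+$ asymptotically as $\sigma\to0$ for every fixed mean in $(0,\mu_c)$, where $\mu_c\approx0.842$. For larger means and small $\sigma$, the limit disappears.
3. Moments of every fixed order can be computed in polynomial time on every regular vine. We give two bounds on $d$ that hold for all regular vines and all independent distributions.

The third result rests on a representation of each correlation by a product of rotations. For the C-vine this amounts to the spherical form of the Cholesky factor [7,8]. For the D-vine it is known in the theory of Schur parameters [9], and a related sum over Catalan paths is given in [10]. We have not found it stated for general regular vines.

Section 2 has this representation and the moment recursion, and Section 3 has the bounds for all vines. Section 4 reduces the C-vine problem to a recursion in the plane. Cases 1 and 2 are treated in Sections 5 and 6, and Section 7 is a discussion. The proofs of four lemmas are in the Appendix.

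## 2. Generation via any regular vine

This section gives a formula for each correlation that involves no inversion or division, and derives the moments from it.

### 2.1. From partial correlations to correlations by rotations

We use standard facts about regular vines [1,2]. An edge in tree $\ell$ has a conditioned pair $\{i,j\}$ and a conditioning set $D$ of size $\ell-1$, and it carries $\rho_{ij;D}$. Each pair is the conditioned pair of exactly one edge. An edge is also determined by its constraint set $U=D\cup\{i,j\}$. The edges whose constraint sets lie in $U$ form a regular vine on $U$.

Call the constraint sets, the singletons and the empty set *blocks*. The *children* of the block $U$ above are the blocks $U\setminus\{i\}$ and $U\setminus\{j\}$, and the child of a singleton is the empty set. By the proximity condition, $D$ is a child of both children of $U$.

An ordering of a block is *admissible* if each initial segment is a child of the next. These orderings form the single-peaked domains of Arrow [11], for which connectivity properties such as the next one are known [12]. We include a direct proof.

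**Lemma 1.** *Any two admissible orderings of a block are joined by a sequence of interchanges of neighbors, through admissible orderings, in which no pair is interchanged twice.*

**Proof.** We use induction on the size $n$ of the block $U$, the cases $n\le2$ being clear. If the orderings $\pi,\pi'$ have the same last element, delete it and use induction. Otherwise $\pi$ ends with $j$ and $\pi'$ with $i$, where $\{i,j\}$ is the conditioned pair of $U$.

Let $U_t=\{\pi_1,\ldots,\pi_t\}$ and $i=\pi_a$. For $a<t\le n$, the conditioned pair of $U_t$ is $\{i,\pi_t\}$. Indeed, this holds for $t=n$. If it holds for some $t>a+1$, then $U_{t-1}\setminus\{i\}$ and $U_{t-2}$ are the two children of $U_{t-1}$, so it holds for $t-1$.

Consequently $i$ can be moved to the right, one place at a time, through admissible orderings. In this way $\pi$ becomes $(\pi^D,i,j)$, where $\pi^D$ is its restriction to $D$. Likewise, $\pi'$ is joined to $(\pi'^D,j,i)$ by moving $j$. Join these two orderings by interchanging $i,j$ and applying induction to $D$. The four stages use disjoint sets of pairs. □

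For an edge with partial correlation $\rho$ and ordered conditioned pair $(p,q)$, put $s=\sqrt{1-\rho^2}$. Let $G$ be the rotation

$$(z_p,z_q)\mapsto(sz_p-\rho z_q,\ \rho z_p+sz_q),\tag{1}$$

which leaves the other coordinates fixed. Let $\delta_i$ be the $i$th coordinate vector.

**Theorem 1.** *Let $\{i,j\}$ be the conditioned pair of an edge in tree $\ell$ of a regular vine, with constraint set $U$. There is a sequence of $N\le\ell(\ell+1)/2$ distinct edges of the vine on $U$, with ordered conditioned pairs, whose rotations of $\mathbb R^U$ satisfy*

$$\rho_{ij}=\delta_j^\top G_N\cdots G_1\delta_i\tag{2}$$

*for every matrix in $\mathcal R_d$.*

**Proof.** Write the matrix as the Gram matrix of unit vectors $u_1,\ldots,u_d$. Apply the Gram–Schmidt process in an admissible ordering of $U$, and let $f_a$ be the unit vector produced from $u_a$.

Suppose that neighbors $p,q$, in this order and preceded by the set $D'$, are interchanged, and that the new ordering is admissible. Then $D'\cup\{p,q\}$ is a block with conditioned pair $\{p,q\}$, so $\rho=\rho_{pq;D'}$ is on the vine. Only two basis vectors change:

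$$f'_q=\rho f_p+sf_q,\qquad f'_p=sf_p-\rho f_q.$$

Thus the coordinates $z_a=\langle u_i,f_a\rangle$ change by (1).

Every block of size at least two that contains $i$ has a child containing $i$. Hence some admissible ordering starts with $i$, and in it $z=\delta_i$. Another starts with $j$, and in it $z_j=\rho_{ij}$. Join the two by Lemma 1. □

For the D-vine with $d=4$, the pairs $(1,2),(1,3),(1,4),(2,3),(2,4),(3,4)$ give

$$\begin{aligned}\rho_{14}={}&\rho_{12}\rho_{23}\rho_{34}+s_{12}\rho_{13;2}s_{23}\rho_{34}+\rho_{12}s_{23}\rho_{24;3}s_{34}\\&-s_{12}\rho_{13;2}\rho_{23}\rho_{24;3}s_{34}+s_{12}s_{13;2}\rho_{14;23}s_{24;3}s_{34}.\end{aligned}$$

For the numerical example in Section 2.2 of [7], this returns the value $-0.041$ reported there.

### 2.2. Recursion of moments

For a random partial correlation $X$, put $S=\sqrt{1-X^2}$. As in [7], let

$$\mu=\mathrm E(X),\qquad\nu=\mathrm E(X^2),\qquad\gamma=\mathrm E(S),\qquad\eta=\mathrm E(XS),$$

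with a subscript for the edge or tree when needed. Random correlations are denoted by $R_{ij}$.

**Corollary 1.** *If the partial correlations are independent, then for each integer $r\ge1$,*

$$\mathrm E(R_{ij}^r)=(\delta_j^{\otimes r})^\top\,\mathrm E(G_N^{\otimes r})\cdots\mathrm E(G_1^{\otimes r})\,\delta_i^{\otimes r}.$$

*For fixed $r$ this takes $O(\ell^{r+1})$ arithmetic operations, given $\mathrm E(X^aS^b)$ for $a+b\le r$ on each edge. For $r\le2$, only $\mu,\nu,\gamma,\eta$ are needed.*

**Proof.** The factors in (2) are independent because the edges are distinct. Each of the $O(\ell^2)$ factors changes only the $O(\ell^{r-1})$ tensor entries with an index in its conditioned pair. Each new entry is a combination of at most $2^r$ old ones. □

## 3. Bounds on the dimension for all regular vines

In this section the vine is arbitrary. The partial correlations are independent with values in $(-1,1)$, and their distributions may differ from edge to edge.

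### 3.1. Mean zero

We use the following result from [4]. Under the density proportional to $\det(R)^{\alpha-1}$ on $\mathcal R_n$, $\alpha>0$, the partial correlations on any regular vine are independent. Those in tree $t$ are symmetric Beta variables with variance $1/(2\alpha+n-t)$, and every correlation has variance $1/(2\alpha+n-1)$.

**Theorem 2.** *On any regular vine in dimension $d$, the target $(0,\sigma)$ can be matched if and only if $(d-1)\sigma^2<1$.*

**Proof.** The LKJ distribution gives sufficiency.

For necessity, first suppose that all partial correlations in (2) have mean zero. Each $\mathrm E(G_t)$ is then diagonal, so $\mathrm E(R_{ij})=0$. Follow the vector $z$ through the product, starting from $\delta_i$. The step with pair $(p,q)$ multiplies $\mathrm E(z_pz_a)$ and $\mathrm E(z_qz_a)$ by $\gamma$ for each $a\notin\{p,q\}$. Hence $\mathrm E(z_az_b)=0$ for every pair $a\ne b$ that has not yet been used. No pair is used twice, so the step acts on second moments by

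$$\mathrm E(z_p^2)\mapsto(1-\nu)\mathrm E(z_p^2)+\nu\,\mathrm E(z_q^2),$$

and symmetrically for $q$. Thus $\mathrm E(R_{ij}^2)$ is a polynomial $P$ in the numbers $\nu_e$ alone.

Now let the vine match $(0,\sigma)$. We prove by induction on $\ell$ that $\ell\sigma^2<1$ and that each edge $e$ in tree $\ell$ has

$$\mu_e=0,\qquad\nu_e=\frac{\sigma^2}{1-(\ell-1)\sigma^2}.$$

This is clear for $\ell=1$. For $\ell>1$, let $\{i,j\}$ be the conditioned pair of $e$. By the definition of partial correlation, $R_{ij}=I+MX_e$, where $I$ and $M>0$ depend only on earlier trees. Replacing $X_e$ by 0 in the argument above gives $\mathrm E(I)=0$, and therefore $\mu_e=0$. It follows that $P=\mathrm E(I^2)+\nu_e\mathrm E(M^2)$ is a strictly increasing affine function of $\nu_e$.

Substitute $w/\{1-(t-1)w\}$ for each argument of $P$ that belongs to tree $t$. By the LKJ result with $n=\ell+1$, the value is $w$ for $0<w<1/\ell$. This is an identity of rational functions, so it holds at $w=\sigma^2<1/(\ell-1)$. Hence $\nu_e$ has the stated value, and $\nu_e<1$ gives $\ell\sigma^2<1$. □

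### 3.2. Positive mean

**Theorem 3.** *Suppose that all correlations have mean $\mu\in(0,1)$, and that those in tree 1 have standard deviation at least $\sigma>0$. If $\Delta$ is the largest degree of tree 1, then*

$$d\le1+\frac{2\Delta(1-\mu)}{\mu^2\sigma^2}.$$

**Proof.** Let $\{p,q\}$ be an edge of tree 1 whose removal leaves the components $A_1\ni p$ and $A_2\ni q$. Condition on all other partial correlations, and let $u_1,\ldots,u_d$ represent the matrix obtained with $\rho_{pq}=0$. Let $O_\rho$ be the rotation of the plane spanned by $u_p,u_q$ that takes $u_q$ to $\rho u_p+su_q$ and fixes the orthogonal complement.

We claim that applying $O_\rho$ to the vectors in $A_2$ sets $\rho_{pq}=\rho$ and changes no other partial correlation on the vine. By induction on size, non-empty blocks are connected in tree 1. The claim is clear for a constraint set inside $A_1$ or $A_2$. For any remaining edge, the conditioning set $D$ is non-empty, and there are three possibilities.

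- If $D$ meets both components, it contains $p$ and $q$. Its span contains the plane, so the residuals after projection are unchanged.
- If $D\subset A_1$, the only conditioned variable in $A_2$ is $q$, and $p\in D$. The residual of $u_q$ is multiplied by $s>0$.
- If $D\subset A_2$, apply $O_\rho^{-1}$ to all vectors and argue symmetrically.

This proves the claim.

Let $\bar u_1,\bar u_2$ be the averages over $A_1,A_2$, and let $X=R_{pq}$. If $b$ is the projection of $\bar u_2$ on the plane, then $O_Xb=Sb+Xb^\perp$, where $b^\perp$ is $b$ turned through a right angle. The conditional expectation of $\|\bar u_1-O_X\bar u_2\|^2$ is therefore at least

$$\sigma^2\|b\|^2\ge\sigma^2\langle\bar u_2,u_q\rangle^2.$$

The last inner product equals $|A_2|^{-1}\sum_{a\in A_2}R_{aq}$, so its mean is at least $\mu$. Since all correlations have mean $\mu$,

$$(1-\mu)\left(\frac1{|A_1|}+\frac1{|A_2|}\right)=\mathrm E\|\bar u_1-O_X\bar u_2\|^2\ge\sigma^2\mu^2.$$

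The smaller component thus has at most $2(1-\mu)/(\mu^2\sigma^2)$ elements. Finally, every tree on $d$ vertices has a vertex whose removal leaves components of size at most $d/2$. Apply the bound to each of these components, of which there are at most $\Delta$. □

In particular, for fixed $\mu$ and $\sigma$ the D-vine cannot keep even the mean constant in all dimensions. The C-vine has $\Delta=d-1$ and is not restricted by Theorem 3.

## 4. Fixing the first two moments with the C-vine

From here on, the vine is the C-vine with distribution $F_\ell$ in tree $\ell$. This section reduces the matching problem to a one-step recursion and solves that step for a family of discrete distributions.

### 4.1. A one-step recursion

For a distribution $F$ on $[-1,1]$ with $\nu<1$, call $(\mu,\nu)$ its *state*. Put $\tau=\eta/\gamma$ and $B=\mu(1-\mu)/(1-\nu)^2$. The *successor* of $F$ is the pair

$$\mu'=\frac{\mu(1-\mu)}{\gamma^2},\qquad\nu'=\frac{\nu}{1-\nu}-2B\tau^2.\tag{3}$$

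The first equation is Eq. (7) of [7]. A successor need not be the state of any distribution.

**Proposition 1.** *All correlations have the same first two moments if and only if the state of $F_{\ell+1}$ is the successor of $F_\ell$ for $1\le\ell\le d-2$.*

**Proof.** Let $X_j=R_{1j}$. For $2\le i<j$,

$$R_{ij}=X_iX_j+S_iS_jR_{ij;1}.$$

The matrix $(R_{ij;1})$ is generated by $F_2,\ldots,F_{d-1}$ and is independent of tree 1. Hence $R_{ij}$ has the state $(\mu,\nu)$ of $F_1$ exactly when the state $(\mu',\nu')$ of $R_{ij;1}$ satisfies

$$\mu=\mu^2+\gamma^2\mu',\qquad\nu=\nu^2+2\eta^2\mu'+(1-\nu)^2\nu'.\tag{4}$$

These equations are equivalent to (3). Induction on $d$ completes the proof. □

For a state, define

$$v=\nu-\mu^2,\qquad k=\frac{v}{(1-\mu)^2},\qquad x=\frac{\mu-\nu}{1-\mu},\qquad y=\frac{\mu+\nu}{1+\mu}.$$

Primes denote the same functions of the successor. We will use the identities

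$$1+x=\frac{1-\nu}{1-\mu},\qquad1-x=(1+k)(1-\mu),\qquad\mu-x=k(1-\mu).$$

### 4.2. Distributions on three points

As in the classical moment problem [13], it is useful to put atoms at the endpoints. For $x\le\tau\le y$, let $H_\tau$ have mass $w=(1-\nu)/(1-\tau^2)$ at $\tau$ and masses $\{1\pm\mu-w(1\pm\tau)\}/2$ at $\pm1$. The range of $\tau$ makes the masses non-negative.

This distribution has state $(\mu,\nu)$, with $\gamma=(1-\nu)/\sqrt{1-\tau^2}$ and $\eta/\gamma=\tau$. Hence $\mu'=B(1-\tau^2)$, and substitution in (3) gives

$$v'+(1-\mu')^2=\frac{1-k}{(1+x)^2},\qquad g(\tau):=(1+x)(1-\mu')=1-k+\frac{\mu(\tau^2-x^2)}{1-\nu}.\tag{5}$$

Since $y-x=2v/(1-\mu^2)$ and $y+x=2\mu(1-\nu)/(1-\mu^2)$,

$$g(y)=1-k+\frac{4\mu^2}{(1+\mu)^2}\,k.\tag{6}$$

The distribution $H_x$ is supported on $\{x,1\}$ and has $v'=k(1-k)/(1+x)^2$. If $0<k<1$, its successor satisfies $\mu'<1$ and

$$\frac1{k'}=\frac1k-1,\qquad x'=\frac{x}{1+x}.\tag{7}$$

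### 4.3. Two lemmas

The states of Beta distributions on $(-1,1)$ and on $(0,1)$ fill the open sets $\mathcal M=\{\mu^2<\nu<1\}$ and $\mathcal M_+=\{\mu^2<\nu<\mu\}$ respectively. The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 2.** *Let $F$ be supported on at most three points of $[-1,1]$, with state in $\mathcal M$. There are mixtures of at most four Beta distributions on $(-1,1)$ with the same state and with successors arbitrarily close to that of $F$. The same holds for $[0,1]$, $\mathcal M_+$ and $(0,1)$.*

**Lemma 3.** *If $F$ and $F'$ are distributions on $(-1,1)$ and the state of $F'$ is the successor of $F$, then $F$ has $1+k<64$.*

## 5. Case 1: partial correlations on $(-1,1)$

In this section we find an open set of states that the recursion need never leave. Let

$$\Omega=\{(\mu,\nu):\ 0<\mu<1,\ \ 0<v<(1-\mu)^2,\ \ 9\nu(\nu-\mu)<\mu\}\subset\mathcal M.$$

### 5.1. A construction for every dimension

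**Theorem 4.** *Let $(\mu,\mu^2+\sigma^2)\in\Omega$. There is one infinite sequence $F_1,F_2,\ldots$, each a mixture of at most four Beta distributions on $(-1,1)$, with which the C-vine matches $(\mu,\sigma)$ in every dimension. In particular, this holds if $0<\mu<1$,*

$$0<\sigma<1-\mu\quad\text{and}\quad\sigma^2\le\max\{\mu(1-\mu),\ \sqrt\mu/3\}.\tag{8}$$

**Proof.** By Proposition 1 and Lemma 2, it suffices to find, for each state in $\Omega$, some $H_\tau$ whose successor lies in $\Omega$. Put

$$h=\sqrt{(1-k)/2},\qquad\phi(\tau)=9\nu'(\nu'-\mu')-\mu'.$$

We always have $\mu'>0$. By (5), the successor lies in $\Omega$ if $h<g(\tau)<\sqrt2\,h$ and $\phi(\tau)<0$.

*Step 1: $g(y)>h$.* If $k\le1/2$, then $g(y)>1-k\ge h$. If $k>1/2$, then $\nu>\mu^2+(1-\mu)^2/2\ge1/3$, and so $\mu>9\nu^2/(1+9\nu)>1/4$. By (6) and the inequality of arithmetic and geometric means,

$$g(y)\ge\frac4{25}+\frac{21}{25}(1-k)\ge\sqrt{\frac{336}{625}(1-k)}>h.$$

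*Step 2: the point $\tau_0=\max(x,0)$.* The function $g$ increases on $[\tau_0,y]$, and $g(\tau_0)\le1-k<\sqrt2\,h$. We show that $\phi(\tau_0)<0$. If $x\ge0$, then (7) gives $0<\nu'\le\mu'$, which is enough. If $x<0$, then $\nu>\mu$, and at $\tau=0$,

$$\frac{\nu'^2}{\mu'}-\nu'=\frac{\nu^2}{\mu}-\nu+\nu^2\left(\frac1{1-\mu}-\frac1{1-\nu}\right)<\frac19.$$

*Step 3: the choice of $\tau$.* If $g(\tau_0)>h$, take $\tau=\tau_0$. Otherwise, let $\tau_1\in[\tau_0,y)$ solve $g(\tau_1)=h$. At $\tau_1$ we have $v'=(1-\mu')^2$, so $\nu'\ge1/2$. If $\nu'\le\mu'$ there, then $\phi(\tau_1)<0$.

Suppose instead that $\nu'>\mu'$ at $\tau_1$. As $B\tau^2$ increases, $(\mu',\nu')$ moves in the direction $(-1,-2)$. Hence $\nu'>\mu'$ and $\nu'\ge1/2$ throughout $[\tau_0,\tau_1]$. On this interval the derivative of $\phi$ with respect to $B\tau^2$ is

$$1-9\nu'-18(\nu'-\mu')<0,$$

so again $\phi(\tau_1)<0$. In both cases, any $\tau$ slightly larger than $\tau_1$ has the required properties.

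It remains to check that (8) gives a state in $\Omega$. If $\sigma^2\le\mu(1-\mu)$, then $\nu\le\mu$. Otherwise $\sigma<1-\mu$ forces $\mu<1/2$, and

$$\nu(\nu-\mu)=(\sigma^2+\mu^2)\{\sigma^2-\mu(1-\mu)\}<\sigma^4\le\mu/9.\qquad\square$$

**Remark.** The resulting matrix has a positive density on all of $\mathcal R_d$. Five of the six targets in Tables 5 and 7 of [7] satisfy (8). The sixth comes from Beta$(1,0.6)$ on $(-1,1)$ and has state $(1/4,11/26)$. There $H_y$ has successor $(2/5,61/150)\in\Omega$. Thus all six targets can be matched in every dimension if negative partial correlations are allowed.

### 5.2. Sharpness of the range of $\sigma$

Let $\sigma^*(\mu)=\inf\{\sigma>0:d^*(\mu,\sigma)<\infty\}$.

**Theorem 5.** *There is an absolute constant $C$ such that, for $0<\mu<1$,*

$$3^{-1/2}\mu^{1/4}(1-\mu)\le\sigma^*(\mu)\le C\mu^{1/4}(1-\mu).$$

**Proof.** The lower bound follows from (8). Lemma 3 gives $\sigma^*(\mu)\le8(1-\mu)$, so it is enough to prove the upper bound for $\mu\le\varepsilon/4$, where $\varepsilon=10^{-4}$.

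For any distribution on $(-1,1)$ with positive mean, put $t=1/\nu$ and $\zeta=\mu t^2$. Suppose that $t\ge5/4$ and $\zeta\le\varepsilon$, so that $\mu\le\nu$. From $S\ge1-X^2$ we get $\gamma\ge1-\nu$ and $|\eta|\le\mu+\mathrm E(1-S)\le2\nu$. Therefore $|\tau|\le2/(t-1)$ and $0<\mu'\le B\le\zeta/(t-1)^2$. By (3),

$$t'=\frac{t-1}{1-\theta},\qquad\zeta'\le\frac{\zeta}{(1-\theta)^2},\qquad\text{where }0\le\theta\le\frac{8\varepsilon}{(t-1)^3}.$$

Let $n\ge1$ be the largest integer with $\mu(n+1/4)^2\le\varepsilon/2$, and start from $t_1=n+1/4$. Suppose that $n$ trees can be constructed. By induction, $t_\ell-1\ge n-\ell+1/4$ and $\zeta_\ell\le\varepsilon$ for $\ell\le n$. The second inequality persists because

$$\sum_\ell\theta_\ell\le8\varepsilon\sum_{j\ge0}(j+1/4)^{-3}<0.06,$$

so that $\prod_\ell(1-\theta_\ell)^{-2}<2$. It follows that

$$0<t_{n+1}\le\frac14+16\varepsilon\sum_{j\ge0}(j+1/4)^{-2}<1.$$

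Thus $\nu_{n+1}>1$, and there is no tree $n+1$. By the maximality of $n$, the target satisfies $0<\sigma^4<(n+1/4)^{-2}<8\mu/\varepsilon$. □

## 6. Case 2: partial correlations on $(0,1)$

This section finds the largest dimension for small $\sigma$ when all partial correlations are positive. For a target mean $\mu\in(0,1)$, put

$$m_\ell=\frac{\mu}{1+(\ell-1)\mu},\qquad c(m)=1-\sqrt{\frac{1-m}{1+m}}.$$

The $m_\ell$ are the partial correlations of the matrix whose correlations all equal $\mu$, and $m_{\ell+1}=m_\ell/(1+m_\ell)$. The function $c$ is increasing, and $2c(m)^2=1$ at

$$\mu_c=\frac{3+8\sqrt2}{17}\approx0.842.$$

**Theorem 6.** *(i) For fixed $0<\mu<\mu_c$,*

$$\lim_{\sigma\to0}\sigma^2d^*_+(\mu,\sigma)=K(\mu):=(1-\mu)^2\prod_{\ell=1}^\infty\frac1{1-2c(m_\ell)^2}.$$

*(ii) For fixed $\mu_c<\mu<1$, we have $d^*_+(\mu,\sigma)=\infty$ for all sufficiently small $\sigma>0$.*

The product converges because $c(m_\ell)\le m_\ell<1/\ell$. The idea is that tree $\ell$ can reduce a small $k$ at most by the factor $1-2c(m_\ell)^2$. Once the mean of the partial correlations is small, about $1/k$ further trees can be added, and no more.

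### 6.1. Estimates for one step

The next two lemmas are proved in Appendices A.3 and A.4.

**Lemma 4.** *Fix $m\in(0,1)$. Uniformly over distributions on $[0,1]$, as $\mu\to m$ and $v\to0$ with $v>0$,*

$$\mu'\to\frac m{1+m},\qquad1-2c(m)^2-o(1)\le\frac{k'}k\le1+o(1).$$

*For the distribution with state $(\mu,\nu)$ supported on $\{0,\nu/\mu\}$, we have $k'/k\to1-2c(m)^2$.*

**Lemma 5.** *Let $F$ and $F'$ be distributions on $(0,1)$, and let the state of $F'$ be the successor of $F$. Then*

*(a) $v'\ge v(1-k-4\mu^2)/(1-\nu)^2$;*

*(b) $(1/\mu')^{1/2}\le(1/\mu-1)^{1/2}+(2x)^{1/2}$;*

*(c) if $x\le10^{-4}$, then $x'\le x/(1+x)$.*

### 6.2. Proof of Theorem 6: constructions

By (7), for $n\ge1$ the choice $H_x$ maps the open set $\mathcal M_+\cap\{1/k>n\}$ into $\mathcal M_+\cap\{1/k>n-1\}$. By Lemma 2, a Beta mixture on $(0,1)$ can do the same. Hence at least $1/k$ trees can be constructed starting from any state in $\mathcal M_+$.

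Let $\mu<\mu_c$ and fix $L$. In each tree $\ell<L$, use a Beta mixture whose successor is within $v_\ell^2$ of the successor of the distribution on $\{0,\nu_\ell/\mu_\ell\}$. By Lemma 4, the states lie in $\mathcal M_+$ for small $\sigma$, and

$$k_L\sim\frac{\sigma^2}{(1-\mu)^2}\prod_{\ell<L}\{1-2c(m_\ell)^2\}.$$

Since $d^*_+\ge1/k_L$, letting $L\to\infty$ gives $\liminf_{\sigma\to0}\sigma^2d^*_+\ge K(\mu)$.

Now let $\mu>\mu_c$ and let $\sigma$ be small. The distribution on $\{0,\nu/\mu\}$ has $v'<0$, whereas $H_x$ has $v'>0$. By Lemma 2, there are distributions on $(0,1)$ with the same state and these two signs.

All mixtures of these two distributions have that state. Their successors vary continuously, with $\mu'$ close to $\mu/(1+\mu)$ by Lemma 4. Some of them therefore have a successor in $\mathcal M_+$ with $k'$ arbitrarily small. This proves (ii).

### 6.3. Proof of Theorem 6: upper bound

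Let $\mu<\mu_c$, and write $C$ for absolute constants. Fix a small $\varepsilon>0$. Then fix $L\ge10^4$ so large that

$$2\sqrt{2/(L\varepsilon)}+2/L\le1/2.$$

Consider any matching sequence $F_1,\ldots,F_{d-1}$ on $(0,1)$ with $d>L$. All limits as $\sigma\to0$ are uniform over such sequences.

*Step 1: the first $L$ trees.* Repeated use of Lemma 4 gives $\mu_L\to m_L$, $v_L\to0$ and

$$v_L\ge\{1-o(1)\}(1-m_L)^2\sigma^2/K(\mu).\tag{9}$$

Also $x_L\to m_L<1/L$. For small $\sigma$, Lemma 5(c) then gives $x_\ell\le1/\ell$ for $L\le\ell\le d-1$.

*Step 2: trees with small mean.* Suppose that $\ell\ge L$, $v_\ell>0$ and $\mu_\ell\le\varepsilon$. Then

$$v_\ell\le\varepsilon,\qquad k_\ell\le(1+C\varepsilon)v_\ell,\qquad\mu_\ell\le x_\ell+2v_\ell.$$

In particular $4\mu_\ell^2\le8/\ell^2+32\varepsilon v_\ell$. Since $\nu_\ell\ge v_\ell$, Lemma 5(a) yields $v_{\ell+1}>0$ and

$$\frac1{v_{\ell+1}}\le\frac{(1-v_\ell)^2}{v_\ell\{1-(1+C\varepsilon)v_\ell-8/\ell^2\}}\le\left(1+\frac C{\ell^2}\right)\left(\frac1{v_\ell}-1+C\varepsilon\right).$$

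Let $P_\ell=\prod_{L\le i<\ell}(1+C/i^2)$, so that $P_\ell\le e^{C/(L-1)}$. At each such step, the positive number $1/(v_\ell P_\ell)$ decreases by at least $(1-C\varepsilon)e^{-C/(L-1)}$. The number of consecutive steps of this kind, starting at $L$, is thus at most

$$\frac{e^{C/(L-1)}}{(1-C\varepsilon)v_L}.$$

*Step 3: the last trees.* If $\ell\ge L$ and $\mu_\ell>\varepsilon$, then Lemma 5(b) and the choice of $L$ give $1/\mu_{\ell+1}\le1/\mu_\ell-1/2$. The mean then stays above $\varepsilon$, and at most $2/\varepsilon$ further steps are possible.

Adding the three counts and using (9),

$$\limsup_{\sigma\to0}\sigma^2d^*_+(\mu,\sigma)\le\frac{K(\mu)\,e^{C/(L-1)}}{(1-m_L)^2(1-C\varepsilon)}.$$

Let $L\to\infty$ and then $\varepsilon\to0$. □

## 7. Discussion

Moment recursions are available on every regular vine. The advantage of the C-vine lies in its first tree: by Theorem 3, fixed $\mu>0$ and $\sigma>0$ require a vertex of degree proportional to $d$. For mean zero, no vine and no independent distributions reach a larger dimension than the LKJ distribution.

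For the C-vine with one distribution per tree, the two supports behave differently. Take $\mu=1/3$ and let $\sigma\to0$. With positive partial correlations, the largest dimension is asymptotic to $K(1/3)/\sigma^2\approx0.90/\sigma^2$. With negative values allowed, the same target is matched in every dimension.

Theorems 5 and 6 assume one distribution per tree, and their upper bounds are not claimed for distributions that vary within a tree. Theorem 5 locates the first failure as $\sigma$ increases, and does not assert that every larger $\sigma$ fails. We have not determined the exact set on which $d^*=\infty$, or the behavior of $d^*_+$ at $\mu=\mu_c$.

## Appendix. Auxiliary results

### A.1. Proof of Lemma 2

Replace each atom of $F$ by a Beta distribution that concentrates at it. This gives mixtures $F^{(n)}$ converging weakly to $F$, whose states $\mathbf m_n$ converge to the state $\mathbf m$ of $F$. Choose $\theta_n>0$ with $\theta_n\to0$ and $\|\mathbf m_n-\mathbf m\|/\theta_n\to0$.

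The point $\mathbf m+(1-\theta_n)(\mathbf m-\mathbf m_n)/\theta_n$ tends to $\mathbf m$, so for large $n$ it is the state of a Beta distribution $Q_n$. The mixture $(1-\theta_n)F^{(n)}+\theta_nQ_n$ has state $\mathbf m$ and converges weakly to $F$. Its values of $\gamma$ and $\eta$ converge to those of $F$, and $\gamma>0$ for $F$. Hence the successors converge. □

### A.2. Proof of Lemma 3

Use $F,F'$ in dimension 3. By Proposition 1, $R_{23}$ has the state of $F$. The variables $Y=\sqrt{1-R_{12}}$ and $\tilde Y=\sqrt{1-R_{13}}$ are independent, with common moments $a_r=\mathrm E(Y^r)$. The triangle inequality for three unit vectors gives $\sqrt{1-R_{23}}\ge|Y-\tilde Y|$. Taking fourth moments,

$$a_4\ge2a_4-8a_1a_3+6a_2^2.$$

By the Cauchy–Schwarz inequality, $a_4<8a_1a_3\le8a_2\sqrt{a_4}$. Therefore $1+k=a_4/a_2^2<64$. □

### A.3. Proof of Lemma 4

Put $s=\sqrt{1-\mu^2}$. The identity

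$$S-s=-(X-\mu)\frac{X+\mu}{S+s}$$

shows that $\mathrm{Var}(S)=O(v)$ and $\gamma\to\sqrt{1-m^2}$. Hence $\mu'\to m/(1+m)$.

Let $(\tilde X,\tilde S)$ be an independent copy of $(X,S)$. By (4),

$$v-(1-\nu)^2v'=\mathrm{Var}(X\tilde X+\mu'S\tilde S)=2\,\mathrm{Var}(\mu X+\mu'\gamma S)+O(v^2).$$

For the last equality, center each factor. The two linear parts are uncorrelated with each other and with the remainder $(X-\mu)(\tilde X-\mu)+\mu'(S-\gamma)(\tilde S-\gamma)$, whose second moment is $O(v^2)$.

Up to an additive constant, $\mu X+\mu'\gamma S$ equals $(X-\mu)\kappa(X)$, where

$$\kappa(u)=\mu-\mu'\gamma\,\frac{u+\mu}{\sqrt{1-u^2}+s}.$$

On $[0,1]$, $\kappa$ converges uniformly to a decreasing function with the values $c(m)$ at 0 and 0 at 1. Thus

$$0\le\mathrm{Var}(\mu X+\mu'\gamma S)\le\{c(m)^2+o(1)\}v.$$

On the two points $\{0,\nu/\mu\}$, the variable $\mu X+\mu'\gamma S$ is an affine function of $X$. Its slope tends to

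$$m-\frac{\sqrt{1-m^2}\,\big(1-\sqrt{1-m^2}\big)}{1+m}=c(m),$$

so this distribution attains the upper bound asymptotically. Finally $(1-\mu)/\{(1-\mu')(1-\nu)\}\to1$, so that $k'/k=\{1+o(1)\}(1-\nu)^2v'/v$. □

### A.4. Proof of Lemma 5

Reweight $F$ by $(1-X)/(1-\mu)$, and write $\tilde{\mathrm E}$ for the new expectation. Then $\tilde{\mathrm E}(X)=x\in(0,\mu]$. With $\psi(u)=\sqrt{(1+u)/(1-u)}$,

$$\gamma=(1-\mu)\tilde{\mathrm E}\{\psi(X)\},\qquad\eta=(1-\mu)\tilde{\mathrm E}\{X\psi(X)\}.$$

The corresponding values for $H_x$ are $\gamma_0=(1-\mu)\psi(x)$ and $\eta_0=x\gamma_0$. Both $\psi(u)$ and $(2-u)\psi(u)$ are convex on $[0,1)$, since their second derivatives are $(1+2u)\psi(u)/(1-u^2)^2$ and $3u\psi(u)/(1-u^2)^2$. Jensen's inequality gives

$$\gamma\ge\gamma_0,\qquad\eta-\eta_0\le2(\gamma-\gamma_0).\tag{10}$$

(a) By (10), $\mu'$ is positive and at most its value for $H_x$. Since $S$ decreases with $X$ on $(0,1)$, we have $\mathrm{Cov}(X,S)\le0$ and so $0<\tau\le\mu$. Comparing (3) for $F$ and $H_x$,

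$$v'\ge\frac{k(1-k)}{(1+x)^2}-2B(\mu^2-x^2)=\frac{v\{1-k-2\mu(\mu+x)\}}{(1-\nu)^2}.$$

Now use $x\le\mu$.

(b) On $(0,1)$,

$$S-(1-X)=\frac{2X\sqrt{1-X}}{\sqrt{1+X}+\sqrt{1-X}}\le\sqrt2\,X\sqrt{1-X}.$$

The Cauchy–Schwarz inequality gives $\gamma\le1-\mu+\sqrt{2x\mu(1-\mu)}$. Divide by $\sqrt{\mu(1-\mu)}$ and use (3).

(c) We have $\gamma\ge1-\mu$ and

$$\eta^2\le\mathrm E\{X(1-X)\}\,\mathrm E\{X(1+X)\}\le2x(1-\mu).$$

By Lemma 3, $\tau^2\le2x(1+k)/(1-x)<1/16$. Hence $\eta+\eta_0\le(\gamma+\gamma_0)/4$, and (10) gives

$$2(\eta^2-\eta_0^2)\le\gamma^2-\gamma_0^2.$$

Put $\xi=x/(1+x)$. Then $\nu/(1-\nu)+\xi=B(1+x)$ and $(1+\xi)\mu(1-\mu)=B\{(1+x)\gamma_0^2-2\eta_0^2\}$. With these identities, (3) yields

$$\begin{aligned}\gamma^2(1-\mu')(\xi-x')&=\gamma^2\{\nu'-(1+\xi)\mu'+\xi\}\\&=B\{(1+x)(\gamma^2-\gamma_0^2)-2(\eta^2-\eta_0^2)\}\ge0.\end{aligned}$$

Since $\mu'<1$, it follows that $x'\le\xi$. □
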